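\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Privacy-Utility Trade-Off: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the two main theorems of Zhong and Bu on the least privacy loss compatible with a given average Hamming distortion. For local privacy, their closed form under approximate differential privacy was obtained by a coloring method and a chain of linear programs. We derive it from the fact that one row of the mechanism sums to one. The argument needs no linear programming, so it also simplifies the known proof for pure differential privacy. For global privacy, we recover their bounds for seven privacy notions by examining one random coordinate of the database. Three of the lower bounds become stronger, and the trade-off for R\'enyi differential privacy is determined exactly when the uniform prior is allowed.
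\end{abstract}

\begin{IEEEkeywords}
Privacy-utility trade-off, approximate differential privacy, Hamming distortion, randomized response, R\'enyi differential privacy
\end{IEEEkeywords}

\section{Introduction}

Personal data are often randomized before they are released, a practice that goes back to Warner's randomized response \cite{Warner}. The noise protects the individuals, but it also makes the release less accurate. The privacy-utility trade-off (PUT) problem asks how little privacy can be lost once the tolerated distortion is fixed.

The answer depends on how privacy is measured. Differential privacy \cite{DMNS}, its approximate version \cite{DKMMN} and R\'enyi differential privacy \cite{Mironov} compare the outputs on neighboring inputs. Maximal information \cite{DFH}, maximal leakage \cite{Issa}, Sibson mutual information \cite{Sibson} and mutual information measure what the output tells about the whole input.

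For Hamming distortion, Wang et al.\ \cite{Wang} treated the global setting, in which a curator randomizes a database. Kalantari et al.\ \cite{Kalantari} treated the local setting, in which each record is randomized by its owner, and introduced a method of coloring the entries of an optimal mechanism. Building on these works, Zhong and Bu \cite{ZB} proved two main theorems. The first \cite[Theorem 6]{ZB} bounds the global trade-off for all seven notions above, using recursions over Hamming spheres and Karush-Kuhn-Tucker (KKT) conditions. The second \cite[Theorem 9]{ZB}, which their conclusion singles out, is a closed form for local $(\epsilon,\delta)$-differential privacy with a known prior. Its proof brings an optimal mechanism into a normal form by coloring, passes through five optimization problems, and locates the corners of a dual feasible region.

The shortest earlier argument that we know for the local theorem is due to Ghazi et al.\ \cite[Section 3.2]{Ghazi} and covers $\delta=0$. In work on label privacy, they showed that randomized response on the most likely symbols maximizes the probability of a correct report. They obtain one inequality on the diagonal from each row of the mechanism, and then list the vertices of the resulting polytope. We use their mechanism and a version of their row inequality. Our observation is that a single row suffices and that the polytope is not needed.

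This paper contributes the following.
\begin{enumerate}
\item We prove the global theorem, with stronger lower bounds for R\'enyi differential privacy, Sibson mutual information and mutual information (Theorem \ref{thm:global}). Each bound takes a few lines. For R\'enyi differential privacy, we also close the gap left in \cite[Theorem 7]{ZB} (Corollary \ref{cor:renyi}).
\item We prove the local theorem for all $0\le\delta<1$ (Theorem \ref{thm:local}). The converse is the chain of inequalities \eqref{eq:chain}. It applies to every private mechanism, so no structural information about optimal mechanisms is required.
\end{enumerate}
No result of \cite{ZB} or \cite{Ghazi} is assumed. The global proof uses the inequalities of H\"older, Jensen and Gibbs, and the local proof uses only arithmetic.

Section \ref{sec:pre} fixes the notation. Sections \ref{sec:global} and \ref{sec:local}, whose main proofs are independent of each other, deal with global and local privacy. Section \ref{sec:con} concludes, and the Appendix matches our global bounds with the expressions in \cite{ZB}.

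\section{Preliminaries}\label{sec:pre}

Let $\cX=\{1,\dots,m\}^n$ with $m\ge2$ and $n\ge1$. A mechanism $Q$ turns an input $x\in\cX$ into an output $y\in\cX$ with probability $Q(y|x)$. A source set $\cP$ is a nonempty set of priors with full support on $\cX$, and $P_U$ is the uniform prior. Logarithms are natural. We write $t_+=\max\{0,t\}$ and $\log^+t=\log\max\{1,t\}$. Throughout, $0\le\delta<1$, $\alpha>1$ and $\beta=\alpha/(\alpha-1)$.

\subsection{Distortion Measure}

The Hamming distance $d(x,y)$ counts the coordinates in which $x$ and $y$ differ. Inputs at distance one are neighbors.

\begin{Def}
A mechanism $Q$ is $(\cP,D)$-valid if every $P\in\cP$ satisfies
\[
\EE_{P,Q}[d(X,Y)]:=\sum_{x,y}P(x)Q(y|x)d(x,y)\le D .
\]
\end{Def}

\subsection{Notions of Privacy}

We adopt the definitions of \cite{ZB}.

\begin{Def}\label{def:loss}
The privacy losses of a mechanism $Q$ under a prior $P$ are as follows.

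(1) (Differential privacy) $\epsilon_{DP}(Q)$ is the case $\delta=0$ of (2).

(2) (Approximate differential privacy) $Q$ is $(\epsilon,\delta)$-differentially private if $Q(y|x)\le e^{\epsilon}Q(y|x')+\delta$ for all $y$ and all neighbors $x,x'$. The least such $\epsilon\ge0$ is $\epsilon_\delta(Q)$, which is infinite if there is none.

(3) (Maximal information) $\epsilon_{MI}(Q)$ is the least $\epsilon$ with $Q(y|x)\le e^{\epsilon}\sum_zP(z)Q(y|z)$ for all $x,y$.

(4) (Maximal leakage) $\epsilon_{ML}(Q)=\log\sum_y\max_xQ(y|x)$.

(5) (R\'enyi differential privacy) $\epsilon_{\alpha,DP}(Q)=\max_{d(x,x')=1}\frac1{\alpha-1}\log\sum_yQ(y|x)^\alpha Q(y|x')^{1-\alpha}$, where terms with $Q(y|x)=0$ are omitted.

(6) (Sibson mutual information) $\epsilon_{\alpha,M}(Q)=\beta\log\sum_y\big(\sum_xP(x)Q(y|x)^\alpha\big)^{1/\alpha}$.

(7) (Mutual information) $\epsilon_M(Q)=I(X;Y)$.

\noindent For a source set, the losses (3), (6) and (7) are replaced by their suprema over $P\in\cP$.
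\end{Def}

\begin{Def}
For each notion $\star$ above, the privacy-distortion function $\epsilon^*_\star(\cP,D)$ is the infimum of $\epsilon_\star(Q)$ over all $(\cP,D)$-valid $Q$. When $\cP=\{P\}$, we write $P$ in place of $\cP$.
\end{Def}

\section{Global Privacy Framework}\label{sec:global}

Here a curator randomizes a database of $n$ records. Fix $D>0$ and any $P'\in\cP$, and put
\[
\theta=m^n\min_xP'(x)\in(0,1],\qquad p=\frac Dn,\qquad q=\frac p\theta,\qquad A=\frac{(m-1)(1-p)}{p}.
\]
For $p<1$, let $h(p)=-(1-p)\log(1-p)-p\log\frac p{m-1}=-\log(1-p)+p\log A$.

The next lemma says that an accurate mechanism lets an observer tell two random neighbors apart. Testing one coordinate of a uniform database is a standard device in reconstruction lower bounds; compare \cite[Lemma 5.3]{Sealfon} and \cite[Lemma 2.3]{Imola}.

\begin{lem}\label{lem:test}
Let $Q$ be $(\cP,D)$-valid and let $u=\frac1n\EE_{P_U,Q}[d(X,Y)]$.

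(1) We have $u\le q$.

(2) Let $\pi$ be the uniform distribution on ordered pairs $(x,x')$ of neighbors, and let $j$ denote the coordinate in which the pair differs. Define
\[
\mu(x,x',y)=\pi(x,x')Q(y|x),\qquad \nu(x,x',y)=\pi(x,x')Q(y|x'),
\]
and the events $E=\{y_j=x_j\}$ and $E'=\{y_j=x'_j\}$. Then
\[
\mu(E)=\nu(E')=1-u,\qquad \mu(E')=\nu(E)=\frac u{m-1}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Since $\theta P_U\le P'$ pointwise, $\theta nu\le D$, which is (1). Under $\mu$, the input $x$ is uniform, and $j$ is uniform and independent of $(x,y)$. Hence $\mu(E)=1-u$. Given $(x,y,j)$, the symbol $x'_j$ is uniform among the $m-1$ symbols other than $x_j$. Hence $\mu(E')=u/(m-1)$. Swapping $x$ and $x'$ exchanges $\mu$ with $\nu$ and $E$ with $E'$.
\end{proof}

The following theorem contains \cite[Theorem 6]{ZB}, where $P'$ is chosen to maximize $\theta$ (see the Appendix).

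\begin{thm}\label{thm:global}
If $D\ge n(1-1/m)$, all seven privacy-distortion functions vanish. If $0<D<n(1-1/m)$, they satisfy the following bounds.

(1) (Differential privacy)
\[
\log^+\frac{(m-1)(1-q)}q\le\epsilon^*_{DP}(\cP,D)\le\log A .
\]

(2) (Approximate differential privacy)
\[
\log^+\frac{(m-1)(1-q-\delta m^{n-1})}q\le\epsilon^*_\delta(\cP,D)\le\log^+\Big(A\big(1-\delta(1-p)^{-n}\big)\Big).
\]

(3) (Maximal information)
\[
\log^+\big(m(1-q)\big)\le\epsilon^*_{MI}(\cP,D)\le-\log\inf_{P\in\cP,\,y\in\cX}\sum_xP(x)A^{-d(x,y)} .
\]

(4) (Maximal leakage)
\[
\log^+\big(m(1-q)\big)\le\epsilon^*_{ML}(\cP,D)\le n\log\big(m(1-p)\big).
\]

(5) (R\'enyi differential privacy)
\[
\log^+\frac{(m-1)(1-q)_+^{\beta}}q\le\epsilon^*_{\alpha,DP}(\cP,D)\le\frac1{\alpha-1}\log\frac{p\,(A^\alpha+A^{1-\alpha}+m-2)}{m-1}.
\]

(6) (Sibson mutual information)
\[
\log^+\frac{(1-p)^\beta}{1-\theta+\theta/m}\le\epsilon^*_{\alpha,M}(\cP,D)\le n\log m+\frac n{\alpha-1}\log\big((1-p)^\alpha+(m-1)^{1-\alpha}p^\alpha\big).
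\]

(7) (Mutual information) With $H$ denoting Shannon entropy,
\[
\big(H(P')-nh(p)\big)_+\le\epsilon^*_M(\cP,D)\le n\log m-nh(p).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:global}]
All losses are nonnegative. A uniform output independent of the input has loss zero and distortion $n(1-1/m)$, which proves the first claim. From now on $p<1-1/m$, so that $A>1$.

(1) We begin with the upper bounds. As in \cite{Wang,ZB}, let $Q_D$ treat the coordinates independently, keeping each with probability $1-p$ and changing it to any given other symbol with probability $b=p/(m-1)$. Its expected distortion is $D$ on every input, so it is valid. With $B=(1-p)^n$, we have $Q_D(y|x)=BA^{-d(x,y)}\le B$, with equality at $x=y$.

1.1) For neighbors $x,x'$,
\[
Q_D(y|x)-\delta\le(1-\delta/B)\,Q_D(y|x)\le A(1-\delta/B)_+\,Q_D(y|x').
\]
This gives (1) and (2).

1.2) Substituting $\max_xQ_D(y|x)=B$ into Definition \ref{def:loss} gives (3) and (4).

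1.3) The sum defining $\epsilon_{\alpha,DP}(Q_D)$ factors over the coordinates. Each coordinate in which $x$ and $x'$ agree contributes $1$. Since $1-p=Ab$, the remaining one contributes $b(A^\alpha+A^{1-\alpha}+m-2)$. This gives (5).

1.4) For every $x$, the sum $\sum_yQ_D(y|x)^\alpha$ equals $C:=((1-p)^\alpha+(m-1)b^\alpha)^n$. Concavity of $t^{1/\alpha}$ yields, for every $P$,
\[
\sum_y\Big(\sum_xP(x)Q_D(y|x)^\alpha\Big)^{1/\alpha}\le m^n\,(C/m^n)^{1/\alpha}.
\]
This gives (6).

1.5) Finally, $I(X;Y)=H(Y)-H(Y|X)\le n\log m-nh(p)$ gives (7).

(2) We turn to the lower bounds. Let $Q$ be valid, let $\epsilon$ be its loss for the notion at hand, which we may assume finite, and use the notation of Lemma \ref{lem:test}.

2.1) For each pair of neighbors, sum $Q(y|x)\le e^\epsilon Q(y|x')+\delta$ over the $m^{n-1}$ outputs with $y_j=x_j$. Averaging over $\pi$, we get
\[
1-q\le\mu(E)\le e^\epsilon\nu(E)+\delta m^{n-1}\le\frac{e^\epsilon q}{m-1}+\delta m^{n-1}.
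\]
This gives (1) and (2).

2.2) For R\'enyi differential privacy, averaging over $\pi$ shows that $\sum\mu^\alpha\nu^{1-\alpha}\le e^{(\alpha-1)\epsilon}$. By H\"older's inequality, every event $F$ satisfies
\begin{equation}\label{eq:holder}
\mu(F)\le\Big(\sum_F\mu^\alpha\nu^{1-\alpha}\Big)^{1/\alpha}\nu(F)^{1/\beta}.
\end{equation}
Taking $F=E$, we obtain $1-q\le(e^\epsilon q/(m-1))^{1/\beta}$. This gives (5).

2.3) Let $g(x,y)=1-d(x,y)/n\in[0,1]$ be the probability that $x$ and $y$ agree in a random coordinate. For each $y$ we have $\sum_xP_U(x)g(x,y)=1/m$. Therefore
\[
1-q\le1-u=\sum_{x,y}P_U(x)g(x,y)Q(y|x)\le\frac1m\sum_y\max_xQ(y|x).
\]
This gives (4). Maximizing the inequality in Definition \ref{def:loss}(3) over $x$ and summing over $y$ shows that $\epsilon_{ML}(Q)\le\epsilon_{MI}(Q)$, so (3) follows.

2.4) The measure $P'-\theta P_U$ is nonnegative and has mass $1-\theta$. As $g^\beta\le g\le1$, every $y$ satisfies $\sum_xP'(x)g(x,y)^\beta\le\kappa:=1-\theta+\theta/m$. By H\"older's inequality,
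\[
1-p\le\sum_{x,y}P'(x)g(x,y)Q(y|x)\le\kappa^{1/\beta}\sum_y\Big(\sum_xP'(x)Q(y|x)^\alpha\Big)^{1/\alpha}\le(\kappa e^\epsilon)^{1/\beta}.
\]
This gives (6).

2.5) Let $X\sim P'$ and let $Y$ be the output of $Q$. For each $y$, the map $x\mapsto BA^{-d(x,y)}$ is a probability distribution. By Gibbs' inequality,
\[
H(X|Y)\le-\EE\log\big(BA^{-d(X,Y)}\big)\le-\log B+D\log A=nh(p).
\]
Since $I(X;Y)=H(P')-H(X|Y)$, this gives (7).
\end{proof}

The uses of H\"older's inequality in 2.2) and 2.4) are those behind the probability preservation bounds of \cite{Mironov} and \cite{Esposito}, and 2.5) is the classical rate-distortion converse \cite{Cover}. The first two bounds also appear in \cite{ZB}, where they are applied to each output or each Hamming sphere and then summed. Applying them once, to agreement in a random coordinate, is what shortens the proof.

If $P_U\in\cP$, we may take $\theta=1$, and the two sides of (1) and of (7) coincide, as in \cite[Theorem 7]{ZB}. That theorem leaves a gap in (5), which Lemma \ref{lem:test} removes.

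\begin{cor}\label{cor:renyi}
If $P_U\in\cP$ and $0<D<n(1-1/m)$, then
\[
\epsilon^*_{\alpha,DP}(\cP,D)=\frac1{\alpha-1}\log\frac{p\,(A^\alpha+A^{1-\alpha}+m-2)}{m-1}.
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:renyi}]
Let $Q$ be valid with finite loss $\epsilon$. Then $u\le p$, and $u>0$ by \eqref{eq:holder} with $F=E$. Apply \eqref{eq:holder} to $E$, to $E'$ and to the complement of their union. Adding the three resulting lower bounds on $\sum_F\mu^\alpha\nu^{1-\alpha}$, we find
\[
e^{(\alpha-1)\epsilon}\ge f(u):=(1-u)^\alpha v^{1-\alpha}+v^\alpha(1-u)^{1-\alpha}+(m-2)v,\qquad v=\frac u{m-1}.
\]
The function $f$ is convex on $(0,1)$, because $s^\alpha t^{1-\alpha}$ is jointly convex in $(s,t)$. By Jensen's inequality, $f\ge1=f(1-1/m)$. Thus $f$ is nonincreasing on $(0,1-1/m]$, and $f(u)\ge f(p)$. This matches the upper bound in Theorem \ref{thm:global}(5).
\end{proof}

\section{Local Privacy Framework}\label{sec:local}

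Now each individual randomizes a single record, so $n=1$. Any two distinct inputs are neighbors, and $Q$ is $(P,D)$-valid exactly when its \emph{accuracy} $\sum_jP_jQ(j|j)$ is at least $1-D$.

\subsection{Known Prior Distribution}

Order the symbols so that $P_1\ge\dots\ge P_m>0$. Let $S_r=P_1+\dots+P_r$, with $S_0=0$, and let $D^{(k)}=1-S_{m-k}$ be the mass of the $k$ least likely symbols.

\begin{thm}[{\cite[Theorem 9]{ZB}}]\label{thm:local}
Let $0\le\delta<1$ and $D>0$. If $D\ge(1-\delta)D^{(m-1)}$, then $\epsilon^*_\delta(P,D)=0$. Otherwise,
\begin{equation}\label{eq:main}
\epsilon^*_\delta(P,D)=\max\Bigg\{0,\ \min_{\substack{1\le k\le m\\ D>(1-\delta)D^{(k-1)}}}\log\frac{(m-k)(1-D-\delta)}{D-(1-\delta)D^{(k-1)}}\Bigg\}.
\end{equation}
\end{thm}

We state the zero case separately because the strict inequality in \eqref{eq:main} would omit $k=m$ at the point $D=(1-\delta)D^{(m-1)}$. The value zero there agrees with \cite[Lemma 10]{ZB}.

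The proof fixes the privacy level and maximizes the accuracy.

\begin{lem}\label{lem:row}
Let $\lambda=e^\epsilon\ge1$ and
\[
c=\max_{1\le r\le m}\frac{S_r}{\lambda+r-1}.
\]
The largest accuracy of an $(\epsilon,\delta)$-differentially private mechanism is $\delta+(1-\delta)\lambda c$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:row}]
If exactly $s\ge0$ of the $P_j$ exceed $c$, the definition of $c$ gives
\begin{equation}\label{eq:prior}
\sum_j(P_j-c)_+=S_s-sc\le(\lambda-1)c .
\end{equation}
Let $Q$ be $(\epsilon,\delta)$-differentially private. Put $a_j=(Q(j|j)-\delta)_+$, and let $a_i$ be the largest of these numbers. If $a_i=0$, the accuracy is at most $\delta$. Otherwise $Q(i|i)=a_i+\delta$, while privacy gives $Q(j|i)\ge a_j/\lambda$ for $j\ne i$. Since $\sum_jQ(j|i)=1$,
\begin{equation}\label{eq:row}
\sum_ja_j+(\lambda-1)a_i\le(1-\delta)\lambda .
\end{equation}
Using $0\le a_j\le a_i$, then \eqref{eq:prior}, and then \eqref{eq:row}, we obtain
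\begin{equation}\label{eq:chain}
\begin{aligned}
\sum_jP_jQ(j|j)-\delta\ \le\ \sum_jP_ja_j\ &\le\ c\sum_ja_j+a_i\sum_j(P_j-c)_+\\
&\le\ c\Big(\sum_ja_j+(\lambda-1)a_i\Big)\ \le\ (1-\delta)\lambda c .
\end{aligned}
\end{equation}

To attain this value, take an $r$ that achieves $c$. Let $R$ first replace any input larger than $r$ by $1$. It then reports the resulting symbol with probability $\lambda/(\lambda+r-1)$, and each other symbol of $\{1,\dots,r\}$ with probability $1/(\lambda+r-1)$. Thus $R(y|x)\le\lambda R(y|x')$ for all $x,x',y$. Let $Q$ report the true input with probability $\delta$ and run $R$ otherwise. For every set $F$ of outputs,
\begin{equation}\label{eq:events}
Q(F|x)\le\delta+(1-\delta)\lambda R(F|x')\le\delta+\lambda Q(F|x').
\end{equation}
So $Q$ is $(\epsilon,\delta)$-differentially private, and its accuracy is $\delta+(1-\delta)\lambda S_r/(\lambda+r-1)$.
\end{proof}

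\begin{proof}[Proof of Theorem \ref{thm:local}]
By Lemma \ref{lem:row}, a $(P,D)$-valid mechanism with loss at most $\log\lambda$ exists if and only if $(1-D-\delta)(\lambda+r-1)\le(1-\delta)\lambda S_r$ for some $r$. With $k=m-r+1$ we have $S_r=1-D^{(k-1)}$, and the condition becomes
\begin{equation}\label{eq:invert}
(m-k)(1-D-\delta)\le\lambda\big(D-(1-\delta)D^{(k-1)}\big).
\end{equation}
For $k=m$ it reads $D\ge(1-\delta)D^{(m-1)}$, whatever $\lambda$ is, which proves the zero case. If it fails for $k=m$, then $D<1-\delta$, so the left side of \eqref{eq:invert} is positive for every $k<m$. Such a $k$ satisfies \eqref{eq:invert} exactly when $D>(1-\delta)D^{(k-1)}$ and $\lambda$ is at least the fraction in \eqref{eq:main}. Taking the least admissible $\lambda\ge1$ proves \eqref{eq:main}.
\end{proof}

Up to the handling of inputs larger than $r$, the mechanism $R$ is that of \cite{Ghazi}, and \eqref{eq:row} with $\delta=0$ is one of their $m$ constraints. Spending $\delta$ on a truthful report is a familiar construction \cite{KOV}, and the distortion it gives for $r=m$ appears in \cite{Holohan}. Splitting the $P_j$ at a threshold follows the usual proof of the Neyman-Pearson lemma.

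Definition \ref{def:loss}(2) constrains single outputs, whereas the customary definition \cite{DKMMN} constrains all sets of outputs. The converse \eqref{eq:chain} uses only the former, and by \eqref{eq:events} the optimal mechanism satisfies the latter. Hence Theorem \ref{thm:local} holds under both definitions.

\subsection{Illustration of the Local Result}

Take the prior $P=(0.4,0.3,0.2,0.1)$ used as an example in \cite{ZB}. Then
\[
\lambda c=\max\Big\{0.4,\ \frac{0.7\lambda}{\lambda+1},\ \frac{0.9\lambda}{\lambda+2},\ \frac{\lambda}{\lambda+3}\Big\},
\]
and $r=1,2,3,4$ is optimal for $\lambda$ in $[1,\frac43]$, $[\frac43,\frac52]$, $[\frac52,7]$, $[7,\infty)$, respectively. In particular, a privacy loss below $\log\frac43$ buys no accuracy. This accounts for the jump seen in \cite{ZB}: at $D=0.6(1-\delta)$, the privacy-distortion function drops from $\log\frac43$ to zero.

\section{Conclusion}\label{sec:con}

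Both main theorems of \cite{ZB} follow from direct estimates that hold for arbitrary mechanisms. Locally, it is enough to look at the row with the largest diagonal entry, which replaces the coloring method and all linear programming. Globally, a random coordinate and three textbook inequalities replace the recursions over spheres and the KKT conditions.

The global bounds still do not meet for a general nonuniform prior. It would be interesting to know whether a threshold argument like \eqref{eq:chain} gives exact values when the records are correlated.

\appendix[Comparison with the Original Global Bounds]

We check that Theorem \ref{thm:global} implies \cite[Theorem 6]{ZB}. The bounds there are proved for $0<D<n(1-1/m)$, the functions being zero for larger $D$. Choose $P'$ to maximize $\theta$, so that $\theta$ is their $\theta^*$.

After the substitutions $p=D/n$ and $q=D/(n\theta)$, all upper bounds and the lower bounds (1)--(4) are those of \cite{ZB}. In (3), their sum is grouped by the distance $l=d(x,y)$ and is printed with upper limit $m$ in place of $n$. Dropping terms only weakens that bound, so both readings are covered. Three lower bounds remain. In \cite{ZB}, each is the positive part of the expression below, and those in (5) and (7) presuppose $q<1$.

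For (5), the expression is
\[
\log\frac{(m-1)(n-nq)^\beta}{nq}-\frac{\log(nm^{n-1})}{\alpha-1}
=\log\frac{(m-1)(1-q)^\beta}{q}-\frac{n-1}{\alpha-1}\log m ,
\]
which is at most ours.

For (6), it is
\[
\frac{\alpha-n}{\alpha-1}\log m+\beta\log(1-p)-\beta\log K,\qquad K=\tfrac12(1-\theta)(n+1)m+\theta .
\]
Ours is $\log m+\beta\log(1-p)-\log K_0$ with $K_0=(1-\theta)m+\theta$. This is at least as large, since $n\ge1$, $\beta>1$ and $K\ge K_0\ge1$.

For (7), it is $\theta L$, where $\eta=\max_xP'(x)$ and
\[
L=\log\frac1\eta+n\Big((1-p)\log(1-q)+p\log\frac q{m-1}\Big).
\]
We have $\log(1/\eta)\le H(P')$, and the quantity in the large parentheses is at most $-h(p)$ by Gibbs' inequality. Hence $(\theta L)_+\le L_+\le(H(P')-nh(p))_+$.

\end{document}
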